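# When Delay and Multiplicative Noise Stymie Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar linear system with growth factor $a>1$, Gaussian initial state and no process noise is observed through i.i.d. multiplicative noise. Each observation reaches the controller $D$ steps late. We ask how much delay can be tolerated. For $\mathcal N(1,\sigma^2)$ noise, linear control achieves second-moment stability exactly when $\sigma^2a^{2D}(a^2-1)\le1$. We show that for $a\le2$ the true boundary is $a^D(a-1)\asymp1$, with constants depending on $\sigma$. Non-linear control therefore asymptotically doubles the delay margin as $a\downarrow1$.

For an arbitrary nonzero noise law and $a\le 2$, we locate the boundary in terms of a Hellinger modulus, up to a factor $1\pm\epsilon$ in the delay and constants depending on the law and on $\epsilon$. We also find the exact limit, as $D\to\infty$, of the largest growth factor that can be stabilized in $p$th moment. It is $q^{-1/p}$, where $1-q$ is the singular mass of the noise away from zero.

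## 1. Introduction

We study the following system $\mathcal S_{a,D}$, with initial state $X_0\sim\mathcal N(0,1)$:

$$X_{n+1}=aX_n-U_n,\qquad Y_n=Z_nX_n. \tag{1.1}$$

The $Z_n$ are i.i.d. copies of a variable $Z$ with known law, and are independent of $X_0$. The control $U_n$ is a measurable function of $Y_0,\dots,Y_{n-D}$, where the integer $D\ge0$ is the delay.

Ding, Peres, Ranade and Zhai [6] studied the case $D=0$. For a class of smooth noise laws they proved that a sufficiently large $a$ defeats every controller. They also showed that non-linear control slightly improves on linear control for Gaussian noise. We ask for the *delay margin* $D^*(a)$, the supremum of the delays at which second-moment stability is possible. For this quantity, non-linear control changes the leading term.

**Theorem 1.1.** *Let $Z\sim\mathcal N(1,\sigma^2)$ with $\sigma>0$. There are $c,C>0$, depending only on $\sigma$, such that the following hold for all $1<a\le2$ and $D\ge0$.*

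1. *A linear controller can stabilize $\mathcal S_{a,D}$ in second moment if and only if $\sigma^2a^{2D}(a^2-1)\le1$.*
2. *If $a^D(a-1)\le c$, then a non-linear controller can do so.*
3. *If $a^D(a-1)\ge C$, then $|X_n|\to\infty$ almost surely under every controller.*

Thus, as $a\downarrow1$,

$$D^*(a)=\frac{\log\frac1{a-1}+O(1)}{\log a},\qquad\text{whereas}\qquad D^*_{\rm linear}(a)=\frac{\log\frac1{a-1}+O(1)}{2\log a}.$$

To treat other noise laws, write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ for the squared Hellinger distance. Let $H(x,x')$ be its value for the laws of $xZ$ and $x'Z$, and define

$$\Omega(r)=\frac12\int_{-1}^1H(x,x+r)\,dx,\qquad r>0.$$

We call the noise *regular* if it has a density, apart from a possible atom at $0$, and if for some $A<\infty$ and $\alpha\in(0,1]$,

$$\Omega(\lambda r)\le A\lambda^\alpha\,\Omega(r)\qquad\text{for all }\lambda,r\in(0,1]. \tag{1.2}$$

**Theorem 1.2.** *Suppose $\mathbb P(Z\ne0)>0$, and let $p>0$ and $\epsilon\in(0,1)$. There are $c_*,C_*>0$, depending only on $p$, $\epsilon$ and the law of $Z$, such that for all $1<a\le2$ and $D\ge0$:*

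*(i) if $\log a\le c_*\Omega(a^{-(1+\epsilon)D})$, then $\mathcal S_{a,D}$ is $p$th-moment stabilizable;*

*(ii) if $\log a\ge C_*\Omega(a^{-(1-\epsilon)D})$, then it is not.*

*For regular noise both statements hold with $\epsilon=0$, and in case (ii) $|X_n|\to\infty$ almost surely under every controller.*

Let $a_p(D)$ be the supremum of the growth factors that are $p$th-moment stabilizable with delay $D$. Thm. 1.2 gives the following orders.

| Noise | $\Omega(r)$ as $r\to0$ | $a_p(D)^D$ as $D\to\infty$ |
|---|---|---|
| density $e^{-\phi}$, $\phi$ a polynomial | $r$ | $D/\log D$ |
| uniform on an interval | $r\log(1/r)$ | $D$ |
| density $\kappa(z-1)^{\kappa-1}$ on $(1,2)$, $0<\kappa<1$ | $r^\kappa$ | $(D/\log D)^{1/\kappa}$ |

For linear control with $p=2$ and $\mathbb EZ\neq0$, the last column would be $(D/\log D)^{1/2}$ in all three rows.

Our last result identifies the growth that can be tolerated at every delay.

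**Theorem 1.3.** *Let $Z$ have any law. Let $q$ be $\mathbb P(Z=0)$ plus the mass of the absolutely continuous part of this law. For every $p>0$,*

$$\lim_{D\to\infty}a_p(D)=q^{-1/p},$$

*where the right side is $\infty$ if $q=0$.*

So $D^*(a)$ is infinite if $a^2q<1$ and finite if $a^2q>1$. In this limit, any singular component away from zero is as useful as a noiseless sensor. Any absolutely continuous component, however concentrated, is no more useful than a lost packet.

### 1.1. Model motivation

Multiplicative noise models fading and timing errors [6], and links with these defects usually have latency as well. On a noiseless rate-limited link, a fixed delay leaves the stabilizable growth unchanged [12]. In (1.1), however, the observation error is proportional to the state. The controller obtains precise observations only by keeping the state small, and it must do so using old information. Delay therefore degrades the sensor itself.

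### 1.2. Proof approach

After rescaling, the controller searches for $X_0$ by making queries. It can make about $t=1/\log a$ queries while the state grows by a constant factor. This batch must reduce the uncertainty by the factor $a^D$ that is lost while waiting for the answers. Averaging $t$ observations gains $\sqrt t$. Spreading the queries out gains $t$, because one of them lands close to $X_0$. In general, the batch resolves a relative distance $r$ when $t\,\Omega(r)\approx1$.

For the converse we track a fractional smoothness norm of the square root of the joint density of $X_0$ and the observations. A Hardy-type inequality bounds the increase of this norm during a batch by its value $D$ steps earlier. This gives a linear delay recursion. A change of measure then removes the regularity assumption.

### 1.3. Related work

The model, and the idea of proving a converse through the regularity of the conditional density, come from [6]. Later work studies learned controllers [15], maximum a posteriori control [16] and unknown noise parameters [17]. Directed-information conditions for general non-linear sensors appear in [10]. We know of no earlier analysis of non-linear control for (1.1) with delay.

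For linear time-invariant controllers, conditions like the one in Thm. 1.1(1) are known [5, 13]. We include that statement as a benchmark and claim no novelty for it. For Bernoulli noise, the condition $a^2q<1$ is familiar from intermittent Kalman filtering [14]. Noiseless binary search with delayed answers is studied in [1].

Several of our tools are borrowed. The link between Hellinger distance and non-regular estimation rates is classical [8]. Our first scheme queries according to a posterior, in the spirit of Horstein [7], and uses the square root of the likelihood as in [18]. Our second combines the tests of Le Cam and Birgé [3, 4, 9] with a zooming functional of the kind used by Nair and Evans [12]. Lemma 5.2 adapts the Littlewood–Paley proof of the fractional Hardy inequality [2].

## 2. Problem statement

**Definition 2.1.** The system $\mathcal S_{a,D}$ is *$p$th-moment stabilizable* if some controller achieves $\sup_n\mathbb E|X_n|^p<\infty$.

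Put $\theta=X_0$ and $S_n=\sum_{i<n}a^{-i-1}U_i$, so that $X_n=a^n(\theta-S_n)$. From now on $Y_n$ denotes the rescaled observation

$$Y_n=Z_n(\theta-S_n).$$

A controller amounts to a choice of *queries* $S_n$, where $S_0=0$ and $S_n$ is a function of $(Y_k)_{k<n-D}$. In particular, stabilizability persists when $a$ or $D$ is decreased. Our schemes use private randomness and achieve $\sum_n\mathbb E|X_n|^p<\infty$. By Fubini's theorem, fixing that randomness suitably gives a deterministic stabilizing controller.

If $Z=0$ almost surely, then $a_p(D)=1$. We otherwise assume $\mathbb P(Z\ne0)>0$. Constants $c,C$ depend only on $p$, $\epsilon$ and the law of $Z$, unless stated otherwise. Constants $K$ may also depend on $a$, $D$ and the parameters of a scheme, but not on time or on $\theta$.

For $w\ne0$ let $\psi(w)=H(1,w)$. Then $H(x,x')=\psi(x'/x)$ and $\psi(1/w)=\psi(w)$. The triangle inequality and a change of variables give

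$$\sqrt{\psi(ww')}\le\sqrt{\psi(w)}+\sqrt{\psi(w')},\qquad \Omega(r)=\frac r2\int_{|u|\ge r}\frac{\psi(1+u)}{u^2}\,du. \tag{2.1}$$

The following three lemmas are proved in Section 6.

**Lemma 2.1.**

*(a) $\Omega(\lambda r)\ge\lambda\Omega(r)$ for $0<\lambda\le1$, and $\inf_{r\ge r_0}\Omega(r)>0$ for every $r_0>0$.*

*(b) $\psi(1+u)\le C\Omega(r)$ for $|u|\le r$, $u\ne-1$. Also $\Omega(r')\le C\Omega(r)$ for $r'\le r$.*

*(c) For every interval $I$ and $\delta\ne0$, we have $\frac1{|I|}\int_IH(x,x+\delta)\,dx\le C\Omega(|\delta|/|I|)$.*

For $0<s\le1/2$ let $Z^s=Ze^{s\Lambda}$, where $\Lambda$ is independent with density $e^{-|x|}/2$. A controller can replace the noise $Z$ by $Z^s$, by multiplying its observations by copies of $e^{s\Lambda}$. Let $H_s,\psi_s,\Omega_s$ refer to $Z^s$. Densities of observations are taken with respect to Lebesgue measure plus a unit mass at $0$. Let $\ell_w$ be the density of $wZ^s$ divided by that of $Z^s$.

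**Lemma 2.2.**

*(a) $\psi_s\le\psi$, and $\psi_s\to\psi$ pointwise as $s\to0$.*

*(b) The density of $xZ^s$ at a fixed point is bounded in $x$. For $|w-1|\le\frac12$, we have $|\log\ell_w(Z^s)|\le2|w-1|/s$.*

*(c) The laws of $Z$ and $Z^s$ satisfy $h^2\le C\Omega(s)$. For $|u|\le\frac12$, we have $\psi_s(1+u)\le C\Omega(s)u^2/s^2$.*

The Cauchy law with parameter $\zeta\in\mathbb C\setminus\mathbb R$ has density $|\operatorname{Im}\zeta|/(\pi|y-\zeta|^2)$. A real Möbius map $M$ carries it to the Cauchy law with parameter $M(\zeta)$ [11]. We call $|\operatorname{Im}\zeta|/|\zeta|$ its *relative width*.

**Lemma 2.3.** *Let $w$ be Cauchy with relative width $d$. Its density at $y$ is at most $1/(d|y|)$. Moreover $\mathbb E\psi(w)\ge c\,\Omega(d)$, with an absolute constant $c>0$.*

## 3. Linear schemes

A controller is linear if each $U_n$ is a deterministic linear combination of the available observations. The coefficients may vary with time.

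**Proposition 3.1.** *Suppose $\mathbb EZ=1$ and $\operatorname{Var}Z=\sigma^2\in(0,\infty)$. A linear controller can stabilize $\mathcal S_{a,D}$ in second moment if and only if $\sigma^2a^{2D}(a^2-1)\le1$.*

*Proof.* Let $m_n=\mathbb E(\theta-S_n)^2$ and $N_k=(Z_k-1)(\theta-S_k)$. The variables $\theta,N_0,N_1,\dots$ are orthogonal, and $\mathbb EN_k^2=\sigma^2m_k$. Since $Y_k+S_k=\theta+N_k$, the families $(Y_k)_{k\le j}$ and $(\theta+N_k)_{k\le j}$ have the same linear span. Projecting $\theta$ onto this span shows inductively that $m_n>0$ and

$$\frac1{m_n}\le1+\sum_{k<n-D}\frac1{\sigma^2m_k},$$

with equality when $S_n$ is the projection.

The optimal values $\tau_n=1/m_n$ therefore satisfy $\tau_n=1$ for $n\le D$, and $\tau_n=\tau_{n-1}+\sigma^{-2}\tau_{n-D-1}$ afterwards. Let $\lambda>1$ solve $\sigma^2\lambda^D(\lambda-1)=1$. For $n>D$, the ratio $\tau_n/\lambda^n$ is a convex combination of two earlier ratios, so $\tau_n\asymp\lambda^n$. Hence $a^{2n}m_n$ can be kept bounded exactly when $a^2\le\lambda$. ∎

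## 4. Non-linear schemes

Both schemes run in rounds, starting at time $1$. A round consists of a batch of queries, all chosen at its start, followed by $D$ waiting steps whose observations are discarded. The answers to one batch are then available when the next is chosen.

### 4.1. A scheme for arbitrary noise

**Proposition 4.1.** *Fix integers $k>3p$ and $t\ge1$, and numbers $r\in(0,1]$ and $s\in(0,\frac12]$. Let $B$ be an event determined by $Z_1,\dots,Z_t$, and put $\mu=\mathbb P(B^c)$. Suppose that*

$$\mathbb E\Big[\prod_{i=1}^t\ell_{w_i}(Z_i^s)^{1/2};\,B\Big]\le r^k \tag{4.1}$$

*whenever the $w_i$ are i.i.d. Cauchy with relative width at least $r$, independent of the noise. Then $\mathcal S_{a,D}$ is $p$th-moment stabilizable provided*

$$C_{p,k}\,a^{p(t+D)}\,r^{-p/k}\big(r^p+\mu^{1-3p/k}\big)<1, \tag{4.2}$$

*where $C_{p,k}$ depends only on $p$ and $k$.*

*Proof.* **The scheme.** Replace the noise by $Z^s$. Before round $j\ge0$, let $v_j(x)$ be $e^{-|x|}$ times the square root of the likelihood of $\theta=x$, given the earlier batches. Put $W_j=\int v_j$ and $\pi_j=v_j/W_j$. Let $m_j$ be the mean of $\pi_j$, and set

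$$\rho_j=r^j+\|x-m_j\|_{L^k(\pi_j)}.$$

These quantities are finite by Lemma 2.2(b). Query $m_j+\rho_jV_i$ for $i=1,\dots,t$, where the $V_i$ are i.i.d. standard Cauchy conditioned on $|V_i|\le t$. Query $m_j$ while waiting. The conditioning multiplies the joint density of the $V_i$ by at most $(1-\frac2{\pi t})^{-t}\le3$.

**One round.** Condition on $\theta$, and normalize the likelihood to equal $1$ at $\theta$. This does not change $\pi_j$. Define

$$\Psi_j=\int v_j(x)\,(|x-\theta|+r^j)^k\,dx,\qquad e_j=(\Psi_j/W_j)^{1/k}.$$

Then $|\theta-m_j|\le e_j$ and $\rho_j\le3e_j$. Every query in round $j$ is therefore within $(1+3t)e_j$ of $\theta$.

Let $z=m_j+\mathrm i\rho_j\in\mathbb C$, and put

$$\Gamma(x)=\frac{|x-z|\,|\theta-z|}{\rho_j},\qquad d(x)=\frac{|x-\theta|}{\Gamma(x)}.$$

If $S$ is Cauchy with parameter $z$ and $x\neq\theta$, then $(x-S)/(\theta-S)$ is Cauchy with parameter $(x-z)/(\theta-z)$. Its relative width is exactly $d(x)$, so $d(x)\le1$. We also have $\Gamma\ge\rho_j\ge r^j$, $|\theta-z|\le4e_j$ and $\|x-z\|_{L^k(\pi_j)}\le2\rho_j$. Hence

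$$|x-\theta|+r^{j+1}\le(d(x)+r)\Gamma(x),\qquad\int v_j\Gamma^k\le8^k\Psi_j. \tag{4.3}$$

Write $v_{j+1}=v_jG$, and let $\mathbb E_j$ denote expectation given $\theta$ and the earlier rounds. Interpret $B$ as an event for the noise in the current batch. Since $G(x)$ is the square root of a likelihood ratio, $\mathbb E_jG(x)\le1$. If $d(x)\ge r$, then (4.1) gives $\mathbb E_j[G(x);B]\le3r^k$. Using (4.3), and separating $d(x)<r$ from $d(x)\ge r$, we obtain

$$\mathbb E_j\Psi_{j+1}\le16^k\Psi_j,\qquad\mathbb E_j[\Psi_{j+1};B]\le3(16r)^k\Psi_j.$$

Let $\tau=p/(k-2p)<1$. Hölder's inequality on $B$ and on $B^c$ yields

$$\mathbb E_j\Psi_{j+1}^\tau\le3\cdot16^{k\tau}\,(r^{k\tau}+\mu^{1-\tau})\,\Psi_j^\tau. \tag{4.4}$$

**The normalizing constant.** Let $\Sigma$ be the sum of $|\theta-S|^{-1}$ over the $tj$ earlier batch queries. By Lemma 2.2(b), $v_j(x)\ge e^{-|\theta|-1}$ whenever $|x-\theta|\le s/(2+2\Sigma)$. Thus $W_j\ge se^{-|\theta|-1}/(1+\Sigma)$.

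Each of these queries has conditional density at most $r^{-j}$, so $\mathbb E[|\theta-S|^{-1/2}\mid\theta]\le Kr^{-j/2}$. By subadditivity of the square root,

$$\mathbb E[W_j^{-1/2}\mid\theta]\le K(j+1)e^{|\theta|/2}r^{-j/2}.$$

**Conclusion.** We have $\Psi_0\le K(1+|\theta|)^k$. Hölder's inequality and (4.4) now give

$$\begin{aligned}\mathbb E[e_j^p\mid\theta]&\le\mathbb E[\Psi_j^\tau\mid\theta]^{1-2p/k}\;\mathbb E[W_j^{-1/2}\mid\theta]^{2p/k}\\&\le K(j+1)e^{|\theta|}\Big(C_{p,k}\,r^{-p/k}\big(r^p+\mu^{1-3p/k}\big)\Big)^j.\end{aligned}$$

A round lasts $t+D$ steps and $\mathbb Ee^{|\theta|}<\infty$. So (4.2) implies $\sum_n\mathbb E|X_n|^p<\infty$. ∎

*Proof of Thm. 1.2(i) for $\epsilon>0$.* Fix $r\le1/e$. By (2.1), Lemma 2.2(a) and dominated convergence, $\Omega_s\to\Omega$ uniformly on $[r,1]$. Apply Lemma 2.3 to $Z^s$, and then use Lemma 2.1(b). For small $s$, every Cauchy $w$ of relative width at least $r$ satisfies

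$$\mathbb E\psi_s(w)\ge c_1\Omega(r),$$

where $c_1\in(0,1]$ depends only on the law of $Z$. Since $\mathbb E\,\ell_w(Z^s)^{1/2}=1-\mathbb E\psi_s(w)$, condition (4.1) holds with $B$ the sure event and

$$t=\Big\lceil\frac{k\log(1/r)}{c_1\Omega(r)}\Big\rceil.$$

Choose $k>3p$ with $(1+\epsilon)(1-2/k)\ge1$, and take $r=\lambda a^{-(1+\epsilon)D}$ with $\lambda\le1/e$. The hypothesis and Lemma 2.1(a) give $\Omega(r)\ge\lambda(\log a)/c_*$. If $c_*\le c_1\lambda/(2k^2)$, it follows that $a^t\le r^{-1/k}$. The left side of (4.2) is then at most

$$C_{p,k}\,(a^Dr^{1-2/k})^p\le C_{p,k}\,\lambda^{p(1-2/k)}.$$

This is less than $1$ for a small constant $\lambda$. ∎

*Proof of the lower bound in Thm. 1.3.* Let $a>1$ satisfy $a^pq<1$, and fix $D$. Choose a Borel Lebesgue-null set $N_0\subset\mathbb R\setminus\{0\}$ with $\mathbb P(Z\in N_0)=1-q$. Let $B$ be the event that $Z_i\in N_0$ for some $i\le t$, so that $\mu=q^t$.

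We claim that for any $r,t,k$, condition (4.1) holds when $s$ is small. Given $\eta>0$, take an open set $N$ with $N_0\subset N\subset\mathbb R\setminus\{0\}$ and $\int_Ndy/|y|\le\eta$. If $w$ has relative width at least $r$, then Lemma 2.3 gives

$$\mathbb E[\ell_w(Z^s);Z^s\in N]\le\mathbb P(wZ^s\in N)\le\eta/r.$$

Split according to whether $Z^s\in N$, and apply Cauchy–Schwarz to each part:

$$\mathbb E[\ell_w(Z^s)^{1/2};Z\in N_0]\le\sqrt{\eta/r}+\mathbb P(Z\in N_0,\,Z^s\notin N)^{1/2}.$$

The last term tends to $0$ with $s$, because $N$ is open. By a union bound and independence, the left side of (4.1) is at most $t$ times this expression. Choosing $\eta$ and then $s$ proves the claim.

Now choose $q_1\in(q,1)$ and $k>3p$ such that $a^pq_1^{1-(3p+1)/k}<1$, and set $r^p=q_1^t$. The left side of (4.2) is at most

$$2C_{p,k}\,a^{pD}\big(a^pq_1^{1-(3p+1)/k}\big)^t,$$

which is less than $1$ for large $t$. Hence $a_p(D)\ge q^{-1/p}$ for every $D$. When $q=1$ this bound is trivial. ∎

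### 4.2. A sharper scheme for regular noise

The factor $r^{-p/k}$ in (4.2) is responsible for the $\epsilon$ in Thm. 1.2(i). For regular noise it can be removed.

**Proposition 4.2.** *For regular noise there is a constant $C_2\ge1$ with the following property. If $r\in(0,1]$, $t=\lceil1/\Omega(r)\rceil$ and $C_2\,r\,a^{2t+D}<1$, then $\mathcal S_{a,D}$ is $p$th-moment stabilizable.*

We use a theorem of Le Cam and Birgé [4, 9]. Given probability measures $P_0\ne P_1$ at Hellinger distance $h_0$, there is a test between them, based on $t$ i.i.d. samples from an unknown law $P$, with this property. For $i=0,1$, if $h(P,P_i)\le h_0/4$, then the test rejects $P_i$ with probability at most $e^{-c_0th_0^2}$. Here $c_0>0$ is absolute.

*Proof.* Write $\langle x\rangle=1+|x|$, $L=1/r$ and $m=4(p+2)/\alpha$. The controller keeps a center $T$ and a scale $\rho$, initially $0$ and $1$. Let $x=(\theta-T)/\rho$. A batch consists of $t$ queries at $T$ and $t$ queries at $T+\rho V_i$, where the $V_i$ are i.i.d. with density proportional to $\langle v\rangle^{-p-2}$. While waiting, the controller queries $T$.

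**Estimating the size of $x$.** Fix $\beta\in(0,1)$ and $0<z_1<z_2$ with $\mathbb P(|Z|>z_2)<\beta<\mathbb P(|Z|\ge z_1)$. The first $t$ answers give the numbers $|xZ_i|$. Let $Q$ be the $\lceil\beta t\rceil$-th largest of them, and put $R=\min(L,1+Q)$. By Hoeffding's inequality, outside an event of probability $2e^{-ct}$,

$$c\min(L,\langle x\rangle)\le R\le C\min(L,\langle x\rangle). \tag{4.5}$$

**Estimating $x$.** The remaining answers give $t$ samples from the law $P_x$ of $(V,(x-V)Z)$. We have $h^2(P_x,P_y)=\mathbb EH(x-V,y-V)$, and

$$c\langle x\rangle^{-p-2}\,\Omega(|x-y|)\le h^2(P_x,P_y)\le C\Omega(|x-y|). \tag{4.6}$$

The lower bound comes from restricting to $|x-V|\le1$. The upper bound comes from summing Lemma 2.1(c) over unit intervals.

Run the test on every pair of points of the grid $r\mathbb Z\cap[-L,L]$. Let $J(y)$ be the largest distance from $y$ to a point that beats it, or $0$ if there is none. Let $\hat x$ minimize $J$.

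Suppose $|x|\le L$, and let $x_0$ be a grid point within $r$ of $x$. If $\hat x\ne x_0$, one of the two beats the other. In all cases, therefore, $|\hat x-x_0|\le J(x_0)$.

By (4.6) and Lemma 2.1(b), $t\,h^2(P_x,P_{x_0})\le C$. Consequently every other grid point $y$ satisfies

$$\mathbb P(y\text{ beats }x_0)\le C\exp\big(-c_0t\,h^2(P_{x_0},P_y)\big).$$

Indeed, the testing theorem applies when $h(P_{x_0},P_y)\ge4h(P_x,P_{x_0})$. Otherwise the exponent is bounded, and the inequality is trivial for large $C$.

Write $|y-x_0|=jr$, where $1\le j\le2/r^2$. If $jr\le1$, then (1.2) gives $t\,\Omega(jr)\ge cj^\alpha$. If $jr>1$, then $t\,\Omega(jr)\ge ct\ge cr^{-\alpha}\ge cj^{\alpha/2}$. Hence, for each $u\ge1$,

$$\mathbb E|\hat x-x|^u\le C_ur^u\Big(1+\sum_{j\ge1}j^ue^{-c\langle x\rangle^{-p-2}j^{\alpha/2}}\Big)\le C_u'\,\big(r\langle x\rangle^m\big)^u. \tag{4.7}$$

**Updating.** Set $T'=T+\rho\hat x$ and $\rho'=rR^m\rho$. The functional $\Phi=\rho\langle x\rangle^m$ changes by the factor

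$$\frac{\Phi'}{\Phi}=r\Big(\frac R{\langle x\rangle}\Big)^m\Big(1+\frac{|x-\hat x|}{rR^m}\Big)^m.$$

We bound the $p$th moment of this ratio, given $x$, in three cases.

- If (4.5) holds and $|x|\le L$, the ratio is at most $Cr\big(1+|x-\hat x|/(r\langle x\rangle^m)\big)^m$. By (4.7), this contributes at most $Cr^p$.
- If (4.5) holds and $|x|>L$, then $cL\le R\le L$ and $|x-\hat x|\le2|x|$. The ratio is at most $Cr+C(rL^m)^{1-m}\le C'r$.
- If (4.5) fails, we still have $1\le R\le L$ and $|x-\hat x|\le L\langle x\rangle$, so the ratio is at most $2^mr^{-3m}$. The failure probability is at most $2\exp(-cr^{-\alpha})$, so this also contributes at most $Cr^p$.

Thus $\mathbb E\Phi^p\le K(C_2r)^{pj}$ after $j$ rounds. Each query in the next round satisfies $|\theta-S|\le\Phi\,(1+|V|)$, with $V$ independent of $\Phi$ and $\mathbb E|V|^p<\infty$. A round lasts $2t+D$ steps, and the proposition follows. ∎

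*Proof of Thm. 1.2(i) for regular noise and $\epsilon=0$.* Take $r=\lambda a^{-D}$ with $\lambda=1/(2eC_2)$, and let $c_*=\lambda/4$. Lemma 2.1(a) gives $t\le2/\Omega(r)\le1/(2\log a)$. Therefore $C_2ra^{2t+D}\le1/2$. ∎

## 5. An impossibility result

**Theorem 5.1.** *For each $\alpha\in(0,1]$ there is $C_\alpha\ge1$, depending only on $\alpha$, such that the following holds. Suppose the noise has a density, apart from a possible atom at $0$. Let $r>0$ and an integer $1\le t\le D+1$ satisfy*

$$\frac t{|I|}\int_IH(x,x+\delta)\,dx\le\Big(\frac{|\delta|}{r|I|}\Big)^\alpha \tag{5.1}$$

*for all $\delta\ne0$ and all intervals $I$ with $|I|\ge|\delta|/r$. If $b>1$ satisfies $b^t\ge2$ and $b^{D+1}\ge C_\alpha/r$, then every controller obeys*

$$\mathbb P(|\theta-S_n|\le\eta)\le K(b^n\eta)^{\alpha/2}\qquad\text{for all }n\ge0,\ \eta>0.$$

### 5.1. Definitions

Fix a controller and put $\gamma=\alpha/2$. Let $g_n(x,y)$ be the square root of the joint density of $\theta$ and $(Y_0,\dots,Y_{n-1})$. With $\|\cdot\|$ the $L^2$ norm in $(x,y)$, define

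$$\Delta_n(\delta)=\tfrac12\|g_n(\cdot+\delta,\cdot)-g_n\|^2,\qquad\mathcal E_n=\sup_{\delta\ne0}\frac{\Delta_n(\delta)}{|\delta|^\gamma}.$$

Since $\Delta_0(\delta)=1-e^{-\delta^2/8}$, we have $\mathcal E_0\le1$.

### 5.2. A Hardy-type inequality

The next lemma bounds the chance that $\theta$ lies in a sparse set chosen from the observations.

**Lemma 5.2.** *Let $0\le F(x,y)\le1$ be measurable, and let $\rho>0$. Suppose that for every $y$, the average of $F(\cdot,y)$ over any interval $I$ with $|I|\ge\rho$ is at most $(\rho/|I|)^\alpha$. Then*

$$\mathbb EF(\theta,Y_0,\dots,Y_{n-1})\le C_1\,\mathcal E_n\,\rho^\gamma,$$

*where $C_1$ depends only on $\alpha$.*

*Proof.* Write $g=g_n$ and $\rho_j=2^j\rho$. Let $g^{(j)}$ be obtained by averaging $g$ in $x$ over the intervals of the grid $\rho_j\mathbb Z$. On each such interval $I$, and for fixed $y$,

$$\int_I(g-g^{(j)})^2\,dx=\frac1{2\rho_j}\iint_{I\times I}\big(g(x,y)-g(x',y)\big)^2\,dx\,dx'.$$

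Summing over $I$ and integrating in $y$ gives

$$\|g-g^{(j)}\|^2\le\frac1{\rho_j}\int_{-\rho_j}^{\rho_j}\Delta_n(\delta)\,d\delta\le2\mathcal E_n\rho_j^\gamma.$$

The averaging maps are nested orthogonal projections, so $\|g^{(j)}-g^{(j+1)}\|^2\le2\mathcal E_n\rho_{j+1}^\gamma$.

If a function $u$ is constant in $x$ on each interval of level $j$, the hypothesis gives $\|u\sqrt F\|\le2^{-j\alpha/2}\|u\|$. In particular $\|g^{(j)}\sqrt F\|\to0$. Telescoping, we get

$$\|g\sqrt F\|\le\|g-g^{(0)}\|+\sum_{j\ge0}2^{-j\alpha/2}\big(2\mathcal E_n\rho_{j+1}^\gamma\big)^{1/2}.$$

The series is geometric and converges because $\gamma<\alpha$. The square of the left side is $\mathbb EF$. ∎

### 5.3. Proof of Thm. 5.1

The queries $S_n,\dots,S_{n+t-1}$ depend only on the first $n'=\max(n+t-D-1,0)$ observations, and $n'\le n$. Given $\theta$ and the first $n$ observations, their answers are therefore independent. Integrating out these answers gives

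$$\Delta_{n+t}(\delta)-\Delta_n(\delta)=\int g_n(x,y)\,g_n(x+\delta,y)\Big[1-\prod_{k=n}^{n+t-1}\big(1-H(x-S_k,\,x+\delta-S_k)\big)\Big].$$

The same identity for a single step shows that $\mathcal E_n$ is nondecreasing. The bracket is at most

$$F_\delta(x,y)=\min\Big(1,\ \sum_{k=n}^{n+t-1}H(x-S_k,\,x+\delta-S_k)\Big).$$

Bound the product of the two square roots by the mean of their squares, and substitute $x\mapsto x-\delta$ in the second term. This yields

$$\Delta_{n+t}(\delta)-\Delta_n(\delta)\le\tfrac12\mathbb EF_\delta+\tfrac12\mathbb EF_{-\delta}.$$

The functions $F_{\pm\delta}$ involve only the first $n'$ observations. By (5.1), they satisfy the hypothesis of Lemma 5.2 with $\rho=|\delta|/r$. Applying that lemma at time $n'$ gives the delay recursion

$$\mathcal E_{n+t}\le\mathcal E_n+C_1r^{-\gamma}\mathcal E_{n'}. \tag{5.2}$$

In particular, every $\mathcal E_n$ is finite.

Choose $C_\alpha\ge1$ so that $2^{-\gamma}+C_1C_\alpha^{-\gamma}\le1$, and choose $K$ so that $\mathcal E_N\le Kb^{\gamma N}$ for $N\le D$. For $N>D$, induction and (5.2) give

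$$\mathcal E_N\le Kb^{\gamma N}\big(b^{-\gamma t}+C_1(rb^{D+1})^{-\gamma}\big)\le Kb^{\gamma N}.$$

Finally, apply Lemma 5.2 to $F=\mathbf 1\{|x-S_n|\le\eta\}$ with $\rho=2\eta$. ∎

### 5.4. Proof of the main results

*Proof of Thm. 1.2(ii).* The hypothesis and Lemma 2.1(a) imply $a^{-(1-\epsilon)D}\,\Omega(1)\le(\log2)/C_*$. By taking $C_*$ large, we may therefore assume that $a^{(1-\epsilon)D}$ exceeds any prescribed constant.

**Regular noise, $\epsilon=0$.** Put $r=C_\alpha a^{-D}$ and $t=\lceil1/\log a\rceil$. For large $C_*$ we have $r\le1$ and $t\le D$. By Lemma 2.1(a), $t\,\Omega(r)\le2C_\alpha/C_*$. Lemma 2.1(c) and (1.2) then give (5.1), once $C_*$ is large enough.

Since $a^t>2$ and $a^{D+1}>C_\alpha/r$, Thm. 5.1 applies with some $b<a$. Hence

$$\mathbb P(|X_n|\le M)\le K\big(M(b/a)^n\big)^{\alpha/2}.$$

The Borel–Cantelli lemma gives $|X_n|\to\infty$ almost surely.

**Arbitrary noise, $\epsilon>0$.** Put $r=a^{-(1-\epsilon)D}$, $b=a^{1-\epsilon/2}$ and $t=\lceil1/\log b\rceil\le3/\log a$. For large $C_*$ we have $r\le\frac12$, $t\le D$ and $rb^{D+1}\ge a^{\epsilon D/2}\ge C_\alpha$, where we take $\alpha=1$.

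Consider the smoothed noise $Z^r$. Use Lemma 2.2(a) for $|x|\le|\delta|/r$ and Lemma 2.2(c) elsewhere:

$$\int_{\mathbb R}H_r(x,x+\delta)\,dx\le\frac{2|\delta|}r\Omega(r)+C\Omega(r)\int_{|x|>|\delta|/r}\frac{\delta^2}{r^2x^2}\,dx\le C'\Omega(r)\frac{|\delta|}r.$$

As $t\,\Omega(r)\le3/C_*$, the noise $Z^r$ satisfies (5.1) with $\alpha=1$ for large $C_*$.

Fix a controller. Let $\mathbb P'$ describe this same controller when the noise is $Z^r$. Let $\beta=1-h^2$ be the affinity of the laws of $Z$ and $Z^r$, so that $\beta\ge1-C\Omega(r)$ by Lemma 2.2(c). With $K$ from Thm. 5.1, put

$$\eta_n=\frac{\beta^{4n}b^{-n}}{16K^2},\qquad E=\{|\theta-S_n|\le\eta_n\}.$$

Then $\mathbb P'(E)\le\beta^{2n}/4$. The event $E$ is determined by $\theta$ and the first $n$ noise variables, and their two joint laws have affinity $\beta^n$. By Cauchy–Schwarz on $E$ and on $E^c$,

$$\beta^n\le\mathbb P'(E)^{1/2}+\mathbb P(E^c)^{1/2}.$$

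Thus $\mathbb P(E^c)\ge\beta^{2n}/4$, and

$$\mathbb E|X_n|^p\ge\tfrac14(16K^2)^{-p}\big(a^{\epsilon/2}\beta^{4+2/p}\big)^{pn}.$$

Since $1-\beta\le(C/C_*)\log a$, this tends to infinity when $C_*$ is large. ∎

*Proof of the upper bound in Thm. 1.3.* We may assume $q>0$. Let $Z'$ have the law of $Z$ conditioned on $Z\notin N_0$, with $N_0$ as in Section 4.1. Primes will now refer to this noise. Restricting to the event that the first $n$ noise variables avoid $N_0$ gives

$$\mathbb E|\theta-S_n|^p\ge q^n\,\mathbb E'|\theta-S_n|^p.$$

Hence $a_p(D)\le q^{-1/p}a_p'(D)$, and it remains to show that $a_p'(D)\to1$.

This is clear if $Z'=0$ almost surely. Otherwise $Z'$ has a density apart from a possible atom at $0$. Dilation is continuous in $L^1$, so $\psi'(w)\to0$ as $w\to1$. Dominated convergence then gives $\Omega'(r)\to0$ as $r\to0$. For any fixed $a\in(1,2]$, Thm. 1.2(ii) with $\epsilon=\frac12$ therefore applies to $Z'$ for all large $D$. ∎

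*Proof of Thm. 1.1.* Part 1 is Prop. 3.1. For Gaussian noise, $\psi$ is smooth near its zero at $w=1$, so $\psi(1+u)=O(u^2)$. By (2.1), $\Omega(r)\asymp r$ on $(0,1]$, and the noise is regular. Parts 2 and 3 follow from Thm. 1.2, since $\log a\asymp a-1$ for $1<a\le2$. ∎

The table in Section 1 is obtained in the same way. In its first row, the scale family has finite Fisher information, so $\psi(1+u)=O(u^2)$. In the other two rows, direct integration gives $\psi(1+u)\asymp|u|$ and $\psi(1+u)\asymp|u|^\kappa$. Formula (2.1) gives the stated orders of $\Omega$, each of which satisfies (1.2). The last column is the solution $y=a^D$ of $\log y\asymp D\,\Omega(1/y)$.

## 6. Bounding the Hellinger distances

### 6.1. Proof of Lemma 2.1

(a) By (2.1), $\Omega$ is continuous and $\Omega(r)/r$ is nonincreasing. Choose $M$ with $\mathbb P(0<|Z|\le M)>0$. Since $\mathbb P(0<|wZ|\le M)\to0$ as $|w|\to\infty$, we have $\liminf_{|w|\to\infty}\psi(w)>0$. So $\Omega$ is positive and $\liminf_{r\to\infty}\Omega(r)>0$.

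(b) For $r>1/4$, the first claim follows from (a) and $\psi\le1$. Let $|u|\le r\le1/4$ and $v\in[3r,4r]$. By (2.1),

$$\psi(1+u)\le2\psi(1+v)+2\psi\big((1+u)(1+v)\big).$$

The map $v\mapsto(1+u)(1+v)-1$ has derivative at least $3/4$ and takes values in $[r,6r]$. Averaging over $v$ gives

$$\psi(1+u)\le\frac Cr\int_r^{6r}\psi(1+v)\,dv\le C'\Omega(r).$$

For the second claim, split the integral for $\Omega(r')$ in (2.1) at $|u|=r$. The inner part is at most $C\Omega(r)$, and the outer part equals $(r'/r)\Omega(r)$.

(c) Put $r=|\delta|/|I|$. The integral of $H(x,x+\delta)$ over $|x|\le|I|$ equals $2|I|\,\Omega(r)$. For $|x|>|I|$, the integrand is $\psi(1+\delta/x)\le C\Omega(r)$ by (b). ∎

### 6.2. Proof of Lemma 2.2

Part (a) follows from the data-processing inequality and the lower semicontinuity of $h^2$ under weak convergence.

For the rest, use the coordinates $(\operatorname{sgn}z,\log|z|)$ on $\mathbb R\setminus\{0\}$. Multiplication by $w>0$ becomes translation by $\log w$, and it leaves the atom at $0$ unchanged. Let $f$ and $f_\pm$ be the densities, in these coordinates, of the nonzero parts of $Z^s$ and $Ze^{\pm s|\Lambda|}$. Then

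$$f=\frac{f_++f_-}2\le\frac1{2s},\qquad f'=\frac{f_--f_+}{2s}\quad\text{a.e.}$$

In particular $|f'|\le f/s$. Together with $|\log w|\le2|w-1|$ for $|w-1|\le\frac12$, this proves (b).

Split a real number $y$ into pieces of size at most $s/2$. Then (2.1) and Lemma 2.1(b) give

$$\psi(e^y)\le C(1+|y|/s)^2\,\Omega(s).$$

By convexity of $h^2$, the squared distance between the laws of $Z$ and $Z^s$ is at most $\mathbb E\psi(e^{s\Lambda})\le C\Omega(s)$. Convexity also gives

$$\int\frac{f'^2}f=\frac1{2s^2}\int\frac{(f_+-f_-)^2}{f_++f_-}\le\frac1{s^2}\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\frac2{s^2}\,\mathbb E\psi(e^{2s|\Lambda|})\le\frac{C\Omega(s)}{s^2}.$$

Finally,

$$\psi_s(e^y)=\tfrac12\big\|\sqrt f(\cdot-y)-\sqrt f\big\|_2^2\le\frac{y^2}8\int\frac{f'^2}f,$$

which proves (c). ∎

### 6.3. Proof of Lemma 2.3

Let $w'$ be an independent copy of $w$. By (2.1), $\mathbb E\psi(w)\ge\frac14\mathbb E\psi(w/w')$. Neither the law of $w/w'$ nor the claimed density bound changes when $w$ is multiplied by a nonzero real constant. So we may assume that $|\zeta|=1$, $\operatorname{Re}\zeta\ge0$ and $\operatorname{Im}\zeta=d$.

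The density bound follows from $|y|\le1+|y-\zeta|$ and $|y-\zeta|\ge d$.

Next, $|\zeta-1|\le\sqrt2\,d$, so every point of $[1,1+d]$ is within $3d$ of $\zeta$. Thus $\mathbb P(1\le w'\le1+d)\ge1/(9\pi)$. Given such a $w'$, the ratio $w/w'$ is Cauchy with parameter $\zeta/w'$. For $|u|\ge d$, its density at $1+u$ is at least

$$\frac{d}{2\pi(|u|+3d)^2}\ge\frac d{32\pi u^2}.$$

Comparison with (2.1) gives $\mathbb E\psi(w/w')\ge c\,\Omega(d)$. ∎

## 7. Conclusion

The delay that linear control tolerates in second moment depends only on the mean and variance of the noise. The delay that general control tolerates depends on the fine structure of the noise law, through the modulus $\Omega$. For Gaussian noise the delay margin asymptotically doubles as $a\downarrow1$. For densities with poles it can increase by any factor, and for singular noise it can be infinite.

We have not determined whether $a_2(D)^D(a_2(D)-1)$ converges for Gaussian noise, or whether $\epsilon$ can be removed from Thm. 1.2 for every law. The boundary case $a^pq=1$ and the effect of additive process noise also remain open.
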